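# Step size limits of a prediction-correction proximal method on individual problems: a convex threshold and a parity law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The prediction-correction method (PCM) of Ma, Li, Wang, Li and Pan solves monotone variational inequalities with a constraint $Ax=b$ when its parameters satisfy $rs>\frac14\|A^TA\|$. We ask whether a favorable problem allows larger steps. Consider solvable finite-dimensional problems whose constraint holds at an interior point of the domain, and a relaxation factor in $(0,2)$. On every convex program of this kind, the condition is necessary for convergence to a solution from all starting points. For monotone operators, the answer depends on the number $\nu$ of singular values of $A$ above $2\sqrt{rs}$. If $\nu$ is odd, global convergence fails on every such problem with a bounded set of primal solutions. If $\nu$ is even and no singular value equals $2\sqrt{rs}$, we construct a linear monotone operator for which PCM converges globally and linearly. On a family of problems in three variables, such parameters are faster than all previously admissible ones by an unbounded factor.

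**Keywords:** variational inequalities; linear constraints; prediction-correction methods; step size; topological degree

**Mathematics Subject Classification:** 65K10, 65K15, 47H05

## 1. Introduction

Let $\mathcal X\subset\Re^n$ be closed and convex, let $f$ be continuous and monotone, and put $\mathcal D=\{x\in\mathcal X\mid Ax=b\}$, where $A\in\Re^{m\times n}$. The linearly constrained variational inequality (VI) asks for $x^*\in\mathcal D$ with
$$\langle x-x^*,f(x^*)\rangle\ge0,\quad\forall x\in\mathcal D.\tag{1.1}$$
It is usually studied together with the convex program
$$\min\{\theta(x)\mid Ax=b\},\tag{1.2}$$
where $\theta$ is proper, closed and convex, and includes the indicator of any set constraint.

The Chambolle–Pock method [1] and the linearized augmented Lagrangian method (L-ALM) [2] treat such problems with a primal step $1/r$ and a dual step $1/s$. Their classical requirement $rs>\|A^TA\|$ has been weakened in two ways. One is a finer analysis, which gives $rs>\frac34\|A^TA\|$ [3, 4]; see [5, 6] for other extrapolation parameters and for three-function problems. The other is a correction step. Extending [7], Ma, Li, Wang, Li and Pan [8] proved that their prediction-correction method (PCM) converges for every relaxation factor $\gamma\in(0,2)$ if
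$$rs>\tfrac14\|A^TA\|.\tag{1.3}$$

Sharpness of such conditions is established in [3–5, 9] by exhibiting a hard problem. This leaves room for larger steps on other problems, and the room can be considerable. If $\theta$ is $\alpha$-strongly convex, the Chambolle–Pock method only needs $(r+\alpha/2)s>\frac34\|A^TA\|$ [9].

In this paper, we determine how much room PCM has. Let $\sigma_1\ge\dots\ge\sigma_p$ be the positive singular values of $A$; Section 2.2 adapts this definition to domains without interior. Let $\nu$ count those with $\sigma_i^2>4rs$. Call PCM *globally convergent* if it converges to a primal-dual solution from every starting point. Assuming such a solution and Slater's condition, we prove the following.

- On **every** convex program, PCM is globally convergent if and only if $rs>\sigma_1^2/4$ (Theorems 1 and 2). Neither smoothness nor strong convexity enlarges this range.
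- On **every** monotone problem with a bounded set of primal solutions, global convergence requires $\prod_i(4rs-\sigma_i^2)>0$, so $\nu$ must be even (Theorem 3). If $\nu=1$, the product is nonzero and the primal-dual solution is unique, then almost every starting point fails (Theorem 4).
- This necessary condition is attained. For each $A$ and each compact set of pairs $(r,s)$, there is one linear monotone operator on $\Re^n$ for which it is also sufficient on that set (Theorem 5).

Thus (1.1) and (1.2) have different step size limits. The difference can make PCM arbitrarily faster (Section 5.1).

The closest results known to us concern linear systems. Wathen [10] observed that a symmetric splitting of a symmetric indefinite matrix cannot be contractive unless the two inertias agree. In mechanics, the Kelvin–Tait–Chetaev theorems say that gyroscopic forces can stabilize an equilibrium only if it has an even number of unstable directions, and that complete damping destroys this stabilization; see [11]. Our results follow that pattern, but the obstructions are global and hold for nonlinear, nonsmooth operators.

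Section 2 collects assumptions and tools. Section 3 recalls PCM and derives a reduced form. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Equivalent inclusion

Let $B$ be maximal monotone on $\Re^n$. We seek $u=(x,\lambda)$ such that
$$A^T\lambda\in B(x),\qquad Ax=b,\tag{2.1}$$
and denote the solution set by $\Omega^*$. The multiplier form of (1.1) has $B=f+N_{\mathcal X}$, where $N_{\mathcal X}$ is the normal cone. That of (1.2) has $B=\partial\theta$. From now on, $\mathcal X=\operatorname{dom}B$.

### 2.2. Assumptions

**(A1)** $\Omega^*$ is nonempty.

**(A2)** Some point in the relative interior of $\mathcal X$ satisfies $Ax=b$.

**(A3)** The set of primal solutions $\{x\mid(x,\lambda)\in\Omega^*\}$ is bounded.

We assume (A1) throughout and name the other assumptions when they are needed.

Let $V$ be the subspace parallel to the affine hull of $\mathcal X$, and let $W=AV$ and $p=\dim W$. Let $\sigma_1\ge\dots\ge\sigma_p>0$ be the singular values of the restriction $A^T|_W$, with $\sigma_1=0$ if $p=0$. If $\mathcal X$ has interior points, then $W$ is the range of $A$ and $\sigma_1^2=\|A^TA\|$. We put
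$$\nu=\#\{i\mid\sigma_i^2>4rs\},$$
and call $(r,s)$ *regular* if $4rs\ne\sigma_i^2$ for all $i$.

### 2.3. Properties

The resolvent $J=(I+B)^{-1}$ maps $\Re^n$ into $\mathcal X$ and satisfies [12]
$$\langle v-v',Jv-Jv'\rangle\ge\|Jv-Jv'\|^2.\tag{2.2}$$
The operator $x\mapsto B(x)+V^\perp$ is a monotone extension of $B$. Maximality therefore gives
$$B(x)+h=B(x),\qquad J(v+h)=Jv,\qquad\forall h\in V^\perp.\tag{2.3}$$

We use the basic properties of the Brouwer degree and the following theorem of Zabreiko–Krasnosel'skii [13] and Steinlein [14].

**Lemma 1.** *Let $\Phi$ be a continuous self-map of a Euclidean space, $U$ a bounded open set, and $\ell$ a prime. Suppose that $\Sigma=\{z\in\overline U\mid\Phi^\ell(z)=z\}$ lies in $U$ and $\Phi(\Sigma)\subset\Sigma$. Then*
$$\deg(I-\Phi^\ell,U,0)\equiv\deg(I-\Phi,U,0)\pmod\ell.$$

We need a standard consequence. All balls below are centered at the origin.

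**Lemma 2.** *Let $\Phi$ be a continuous self-map of a Euclidean space. If every orbit of $\Phi$ meets a fixed open ball $U_0$, then $\deg(I-\Phi,U,0)=1$ for all sufficiently large open balls $U$.*

*Proof.* The open sets $\Phi^{-j}(U_0)$, $j\ge1$, cover the space. By compactness, those with $j\le j_0$ cover $\overline U_0$ for some $j_0$. Hence the compact set $\Gamma=\bigcup_{j=0}^{j_0}\Phi^j(\overline U_0)$ satisfies $\Phi(\Gamma)\subset\Gamma$.

Let $U$ be an open ball containing $\Gamma$. The same covering argument gives $\Phi^\ell(\overline U)\subset\Gamma$ for all large $\ell$. The homotopy $I-t\Phi^\ell$, $0\le t\le1$, then has no zero on $\partial U$, so $\deg(I-\Phi^\ell,U,0)=1$. The fixed points of $\Phi^\ell$ in $\overline U$ lie in $\Gamma$ and are permuted by $\Phi$. By Lemma 1, $\deg(I-\Phi,U,0)$ is congruent to $1$ modulo every large prime. □

## 3. The prediction-correction method

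We state the method of [8] in resolvent form, without its stopping test.

**Algorithm 1 (PCM).** Choose $r,s>0$, $\gamma\in(0,2)$ and $u^0\in\Re^{n+m}$.

*Prediction step.*
$$\tilde x^k=\big(I+\tfrac1rB\big)^{-1}\big(x^k+\tfrac1rA^T\lambda^k\big),\qquad\tilde\lambda^k=\lambda^k-\tfrac1s(A\tilde x^k-b).$$

*Correction step.*
$$\begin{aligned}x^{k+1}&=x^k-\gamma(x^k-\tilde x^k)-\tfrac{\gamma}{2r}A^T(\lambda^k-\tilde\lambda^k),\\ \lambda^{k+1}&=\lambda^k+\tfrac{\gamma}{2s}A(x^k-\tilde x^k)-\gamma\big(I-\tfrac1{2rs}AA^T\big)(\lambda^k-\tilde\lambda^k).\end{aligned}$$

Fix $(x^*,\lambda^*)\in\Omega^*$. Replace $x$, $\lambda$, $A$ and $B$ by
$$x-x^*,\qquad\sqrt{s/r}\,(\lambda-\lambda^*),\qquad A/\sqrt{rs},\qquad\tfrac1r\big(B(\cdot+x^*)-A^T\lambda^*\big).$$
The result is Algorithm 1 with
$$r=s=1,\qquad b=0,\qquad0\in B(0),\qquad\mathcal X\subset V.\tag{3.1}$$
For a convex program, we may also take $\theta\ge\theta(0)=0$. Lemmas and proofs use this normalization. Theorem statements, and the numbers $\sigma_i$, $r$ and $s$, refer to the original data.

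Let $P_W$ be the orthogonal projection onto $W$, and define
$$C=I-\tfrac12A^TA,\qquad\hat K=I-\tfrac14AA^T,\qquad K=P_W\hat K|_W.$$
The symmetric operator $K$ has eigenvalues $1-\sigma_i^2/(4rs)$. Exactly $\nu$ of them are negative, and $K$ is invertible if and only if $(r,s)$ is regular. Since $C^2+A^T\hat KA=I$,
$$\|Cy\|^2+\langle Ay,KAy\rangle=\|y\|^2,\quad\forall y\in V.\tag{3.2}$$

To $u=(x,\lambda)$ we associate
$$z=(x,w)\in Z:=\Re^n\times W,\qquad w=P_W\big(\lambda+\tfrac12Ax\big).$$
The map $u\mapsto z$ is linear and onto. Put
$$\xi(z)=J(Cx+A^Tw),\qquad E(z)=\big(x-C\xi(z),\,KA\xi(z)\big),\qquad\Phi=I-\gamma E,$$
and $Z^*=\{(x,w)\in Z\mid Ax=0,\ A^Tw\in B(x)\}$.

**Lemma 3.**

*(i) PCM satisfies $\tilde x^k=\xi(z^k)$ and $z^{k+1}=\Phi(z^k)$.*

*(ii) We have $u\in\Omega^*$ if and only if $z\in Z^*$. This holds if and only if $x=C\xi(z)$ and $A\xi(z)=0$.*

*(iii) If $(r,s)$ is regular, then $Z^*$ is the fixed point set of $\Phi$, and $u^k$ converges to a solution if and only if $z^k$ converges.*

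*Proof.* Let $\mu=\lambda+\frac12Ax$. Then $x+A^T\lambda=Cx+A^T\mu$ and $A^T(\mu-w)\in V^\perp$. Thus (2.3) gives $\tilde x^k=\xi(z^k)$. Substituting $\lambda^k-\tilde\lambda^k=A\tilde x^k$ into the correction step yields
$$x^{k+1}=x^k-\gamma(x^k-C\tilde x^k),\qquad\mu^{k+1}=\mu^k-\gamma\hat KA\tilde x^k.\tag{3.3}$$
Since $A\tilde x^k\in W$, this proves (i).

The first equivalence in (ii) follows from (2.3). If $z\in Z^*$, then $Cx=x$ and $\xi(z)=x$, so both equations hold. Conversely, $A\xi=0$ and $x=C\xi$ imply $x=\xi=J(x+A^Tw)$, whence $z\in Z^*$.

For invertible $K$, part (ii) identifies the fixed points. Moreover, (3.3) gives $\mu^k-\mu^0=\hat KK^{-1}(w^k-w^0)$. Together with the continuity of $\Phi$, this proves (iii). □

**Remark 1.** For positive definite $K$, identity (3.2) is a lifting of the kind used by O'Connor and Vandenberghe [15] to write the Chambolle–Pock method as Douglas–Rachford splitting. Here the identity holds for all $r,s$, and the underlying metric becomes indefinite for regular parameters with $\nu\ge1$.

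## 4. Convergence properties

For regular $(r,s)$, define the quadratic form
$$q(z)=\|x\|^2+\langle w,K^{-1}w\rangle.$$
Our first lemma holds whatever the signature of $q$.

**Lemma 4.** *Let $(r,s)$ be regular and $z,z'\in Z$. Put $(\delta x,\delta w)=z-z'$ and $\delta\xi=\xi(z)-\xi(z')$. Then*
$$q(\delta x-2tC\delta\xi,\ \delta w-2tKA\delta\xi)\le q(z-z'),\quad\forall t\in[0,1].\tag{4.1}$$
*In particular, $N=I-2E$ satisfies $q(Nz-Nz')\le q(z-z')$.*

*Proof.* By (3.2), the left side of (4.1) equals
$$q(z-z')-4t\langle C\delta x+A^T\delta w,\delta\xi\rangle+4t^2\|\delta\xi\|^2.$$
Now apply (2.2). At $t=1$, the vector in (4.1) is $Nz-Nz'$ with the sign of its first block reversed. □

This gives a sufficient condition. When $\mathcal X$ has interior points, it is condition (1.3) of [8].

**Theorem 1.** *If $rs>\sigma_1^2/4$, then PCM is globally convergent.*

*Proof.* Here $\sqrt q$ is a Euclidean norm in which $N$ is nonexpansive, and $N(0)=0$. Since $\Phi=(1-\frac\gamma2)I+\frac\gamma2N$, the Krasnosel'skii–Mann theorem [12] shows that $z^k$ converges. Lemma 3(iii) finishes the proof. □

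For the converse statements, we need bounds on the multipliers.

**Lemma 5.** *Assume (A2).*

*(i) The set $A\mathcal X$ contains a neighborhood of $0$ in $W$.*

*(ii) If (A3) holds or $B=\partial\theta$, there is a constant $c$ with $\|w\|\le c$ on $Z^*$.*

*(iii) In the situation of (ii), if $e$ is a unit vector with $Ke=0$, then $\operatorname{dist}(z^k,Z^*)\ge|\langle e,w^0\rangle|-c$ for all $k$.*

*Proof.* Part (i) holds because $A:V\to W$ is onto, hence open.

Let $(e_j)$ be an orthonormal basis of $W$. Choose $\epsilon>0$ and $y_j^\pm\in\mathcal X$ with $Ay_j^\pm=\pm\epsilon e_j$, and take $g_j^\pm\in B(y_j^\pm)$. For $(x,w)\in Z^*$, monotonicity gives
$$\pm\epsilon\langle w,e_j\rangle\le\langle g_j^\pm,y_j^\pm-x\rangle.\tag{4.2}$$
Under (A3), this bounds $w$.

If $B=\partial\theta$, then $x$ minimizes $\theta-\langle A^Tw,\cdot\rangle$, with value $\theta(x)\ge0$. This function vanishes at the origin. Hence $\theta(x)=0$ and $(0,w)\in Z^*$, and we can use (4.2) with $x=0$.

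Finally, $Ke=0$ makes $\langle e,w^k\rangle$ independent of $k$, which gives (iii). □

### 4.1. Convex programs

When $q$ is indefinite, it need not decrease along the iterates. We add to it an envelope of the type used for nonconvex Douglas–Rachford splitting [16]. Let
$$\varphi(z,y)=\theta(y)+\tfrac12\|y\|^2-\langle Cx+A^Tw,y\rangle+\tfrac12\|x\|^2,\qquad L(z)=\min_y\varphi(z,y).$$
The minimizer is $\xi(z)$. The function $L$ is continuous, being a Moreau envelope composed with a linear map, plus a quadratic. Taking $y=0$ gives $L(z)\le\frac12\|x\|^2$. For $y\in V$, identity (3.2) yields
$$\varphi(z,y)=\theta(y)-\langle w,Ay\rangle+\tfrac12\langle Ay,KAy\rangle+\tfrac12\|x-Cy\|^2.\tag{4.3}$$

**Lemma 6.** *Let $B=\partial\theta$, let $(r,s)$ be regular, and put $\Psi=q+(2-\gamma)L$. Write*
$$\xi^k=\xi(z^k),\qquad d^k=x^k-C\xi^k,\qquad g^k=Cx^k+A^Tw^k-\xi^k.$$
*Then $\langle g^k,\xi^k\rangle\ge0$, and*
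$$\Psi(z^{k+1})\le\Psi(z^k)-2\gamma\langle g^k,\xi^k\rangle-\gamma(2-\gamma)\|d^k\|^2-\tfrac{2-\gamma}2\|\xi^{k+1}-\xi^k\|^2.\tag{4.4}$$

*Proof.* The first claim follows from $g^k\in B(\xi^k)$ and $0\in B(0)$. Put $\tau_k=\langle A\xi^k,KA\xi^k\rangle$, which may have either sign. By (3.2),
$$\langle x^k,d^k\rangle+\langle w^k,A\xi^k\rangle=\langle g^k,\xi^k\rangle+\|d^k\|^2+\tau_k.$$
Expanding $q$ at $z^{k+1}=z^k-\gamma(d^k,KA\xi^k)$, we obtain
$$q(z^{k+1})=q(z^k)-2\gamma\langle g^k,\xi^k\rangle-\gamma(2-\gamma)\big(\|d^k\|^2+\tau_k\big).\tag{4.5}$$

Next, $x^{k+1}-C\xi^k=(1-\gamma)d^k$, so (4.3) gives
$$\varphi(z^{k+1},\xi^k)=L(z^k)+\gamma\tau_k-\tfrac12\gamma(2-\gamma)\|d^k\|^2.$$
The function $\varphi(z^{k+1},\cdot)$ is $1$-strongly convex with minimizer $\xi^{k+1}$. Therefore
$$L(z^{k+1})\le L(z^k)+\gamma\tau_k-\tfrac12\|\xi^{k+1}-\xi^k\|^2.\tag{4.6}$$
Adding $2-\gamma$ times (4.6) to (4.5) cancels $\tau_k$ and proves (4.4). □

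**Theorem 2.** *Let $B=\partial\theta$, assume (A2), and let $rs\le\sigma_1^2/4$. Then there is a nonempty open set of starting points from which PCM does not converge to a solution.*

*If $(r,s)$ is regular, this set can be chosen so that $\|u^k\|\to\infty$. If also $\Omega^*=\{u^*\}$, it can be chosen as a cone with vertex $u^*$.*

*Proof.* If $(r,s)$ is not regular, use Lemma 5(iii) with $|\langle e,w^0\rangle|>c$. So suppose that $K$ is invertible. Then $\nu\ge1$.

We first show that every cluster point $\bar z$ of an orbit belongs to $Z^*$. Since $\Psi(z^k)$ is nonincreasing, it converges to $\Psi(\bar z)$. Each $\Phi^j(\bar z)$ is also a cluster point, so $\Psi$ is constant on the orbit of $\bar z$. Along that orbit, (4.4) forces
$$d^j=0,\qquad\xi^j=\bar\xi:=\xi(\bar z),\qquad\langle g^j,\bar\xi\rangle=0,\qquad\forall j\ge0.$$
With $h=KA\bar\xi\in W$, it follows that $g^j=g^0-j\gamma A^Th$ and $\langle h,A\bar\xi\rangle=0$.

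Take any $y\in\mathcal X$ and $g\in B(y)$. Divide the inequality $\langle g^j-g,\bar\xi-y\rangle\ge0$ by $j$ and let $j\to\infty$. This gives $\langle h,Ay\rangle\ge0$. By Lemma 5(i), $h=0$, and hence $A\bar\xi=0$. Since also $d^0=0$, Lemma 3(ii) shows that $\bar z\in Z^*$.

On $Z^*$, formula (4.3) gives $L=\theta(x)\ge0$. Thus $\psi_*=\inf_{Z^*}\Psi$ is finite by Lemma 5(ii). Consider the open set
$$\mathcal O=\big\{z\mid(2-\tfrac\gamma2)\|x\|^2+\langle w,K^{-1}w\rangle<\psi_*\big\}.$$
It is nonempty because $K$ has a negative eigenvalue. From $L\le\frac12\|x\|^2$, we get $\Psi<\psi_*$ on $\mathcal O$.

A cluster point of an orbit starting in $\mathcal O$ would lie in $Z^*$ and satisfy $\Psi<\psi_*$, which is impossible. Hence $\|z^k\|\to\infty$, and so $\|u^k\|\to\infty$. If the solution is unique, then $Z^*=\{0\}$, $\psi_*=0$, and $\mathcal O$ is a cone. □

**Remark 2.** Theorem 2 covers every feasible instance of the basis pursuit and matrix completion problems used in [8]. For each of them, (1.3) is necessary and sufficient for global convergence. It also shows that the step size advantage of PCM can be reversed. For a finite $\alpha$-strongly convex objective with $\alpha>4r$ and $A\ne0$, the condition of [9] admits dual steps at which PCM is not globally convergent.

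### 4.2. Monotone operators and odd $\nu$

Without an objective function, the envelope $L$ is unavailable. A topological obstruction remains.

**Lemma 7.** *Let $(r,s)$ be regular, and let $U$ be an open ball containing $Z^*$. Then $\deg(E,U,0)=(-1)^\nu$.*

*Proof.* For $t\in[0,1]$, put
$$C_t=I-\tfrac t2A^TA,\qquad\xi_t=J(C_tx+A^Tw),\qquad E_t(z)=(x-C_t\xi_t,\ A\xi_t).$$
Each $C_t$ is the identity on $\ker A$. The proof of Lemma 3(ii) therefore shows that $E_t$ has zero set $Z^*$ for every $t$. Hence $E_0$ and $E_1$ have the same degree on $U$.

With $g=x+A^Tw-\xi_0\in B(\xi_0)$, we have
$$\langle E_0(z),z\rangle=\|x-\xi_0\|^2+\langle g,\xi_0\rangle\ge0.$$
Thus the linear homotopy from $E_0$ to the identity has no zero on $\partial U$, and $\deg(E_1,U,0)=1$. Finally, $E=\operatorname{diag}(I,K)E_1$, and $\det K$ has sign $(-1)^\nu$. □

**Theorem 3.** *Assume (A2) and (A3), and suppose that*
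$$\prod_{i=1}^p(4rs-\sigma_i^2)\le0.$$
*Then, for every $R>0$, there is a starting point with $\operatorname{dist}(u^k,\Omega^*)\ge R$ for all $k$.*

*Proof.* The quantity $\operatorname{dist}(z,Z^*)$ is at most a constant times $\operatorname{dist}(u,\Omega^*)$, so it suffices to work in $Z$. If the product vanishes, apply Lemma 5(iii).

Otherwise, $(r,s)$ is regular and $\nu$ is odd. The set $Z^*$ is bounded by (A3) and Lemma 5(ii). If the assertion failed, every orbit would meet one fixed ball. Lemma 2 would then give $\deg(\gamma E,U,0)=1$ for large $U$, whereas Lemma 7 gives $-1$. □

**Remark 3.** A self-adaptive version of PCM is proposed as future work in [8]. The proof of Theorem 3 is unchanged if $\gamma$ is any positive continuous function of $z^k$. No such rule removes the obstruction.

When only one singular value exceeds the threshold, we can also measure the set of successful starting points.

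**Theorem 4.** *Let $(r,s)$ be regular and $\nu=1$. For each $u^*\in\Omega^*$, the starting points from which PCM converges to $u^*$ form a set of Lebesgue measure zero. In particular, if $\Omega^*$ is a single point, PCM fails from almost every starting point.*

*Proof.* Let $e$ be an eigenvector for the negative eigenvalue of $K$. The form $q$ has exactly one negative direction. For $\rho>0$, the set $\{q\le-\rho\}$ therefore consists of the two solid sheets of a hyperboloid, distinguished by the sign of $\langle e,w\rangle$. Each sheet is convex and invariant under $(x,w)\mapsto(-x,w)$.

Suppose that $z-z'$ lies in one sheet $\mathcal H$. The path in (4.1) starts at $z-z'$ and stays in $\{q\le-\rho\}$, so it stays in $\mathcal H$. Hence $Nz-Nz'\in\mathcal H$. By convexity,
$$\Phi(z)-\Phi(z')=(1-\tfrac\gamma2)(z-z')+\tfrac\gamma2(Nz-Nz')\in\mathcal H.$$
By induction, two orbits whose initial difference has $q<0$ cannot have the same limit.

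The set of points attracted to a given $z^*$ is a Borel set. We have shown that it meets every line parallel to $(0,e)$ at most once. It is null by Fubini's theorem, and so is its preimage under the surjective linear map $u\mapsto z$. □

### 4.3. Monotone operators and even $\nu$

The next lemma gives the spectrum of PCM on linear problems.

**Lemma 8.** *Let $B$ be a monotone matrix and put $T=I-C^2$. A number $\zeta\notin\{1,1-\gamma\}$ is an eigenvalue of $\Phi$ if and only if $\eta=(\zeta-1)/(\zeta-1+\gamma)$ satisfies*
$$\det\big(\eta^2(I-T)+\eta B+T\big)=0.\tag{4.7}$$
*If $\eta=i\omega$ with real $\omega\ne0$, then*
$$|\zeta|^2=\frac{1+(1-\gamma)^2\omega^2}{1+\omega^2}<1.\tag{4.8}$$

*Proof.* The equation $\Phi(z)=\zeta z$ is equivalent to
$$x=(1-\eta)C\xi,\qquad w=(1-\eta^{-1})KA\xi,\qquad(I+B)\xi=Cx+A^Tw.$$
In this system, $z\ne0$ if and only if $\xi\ne0$. Here $W$ is the range of $A$, so $A^TKA=T$. Eliminating $x$ and $w$ gives $(\eta(I-T)+B+\eta^{-1}T)\xi=0$, which proves (4.7). Formula (4.8) follows from $\zeta=(1-(1-\gamma)\eta)/(1-\eta)$. □

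Equation (4.7) is the characteristic equation of a mechanical system with mass $I-T$ and stiffness $T$. A skew matrix $B$ acts in it as a gyroscopic force, so we can use Kelvin's stabilization mechanism [11].

**Theorem 5.** *Let $A$ be any matrix, let $b$ be in its range, and let $\Pi\subset(0,\infty)^2$ be compact. There is a linear monotone $f$ such that (1.1), with $\mathcal X=\Re^n$, satisfies (A1)–(A3) and has the following property. For all $(r,s)\in\Pi$ and $\gamma\in(0,2)$, PCM is globally convergent if and only if*
$$\det(4rsI-AA^T)>0.\tag{4.9}$$
*In that case, the convergence is R-linear.*

*Proof.* After orthogonal changes of variables, $A$ is rectangular diagonal with nonzero entries $\sigma_1,\dots,\sigma_p$. For $j\le\lfloor p/2\rfloor$, put
$$f(x)_{2j-1}=\kappa x_{2j},\qquad f(x)_{2j}=-\kappa x_{2j-1}.$$
Put $f(x)_i=x_i$ for the remaining indices. The primal solution is unique: $x_i=b_i/\sigma_i$ for $i\le p$, and $x_i=0$ otherwise. The first $p$ multipliers are also unique. Thus (A1)–(A3) hold, and Theorem 3 shows that (4.9) is necessary.

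After normalization, $Z^*=\{0\}$, $B=f/r$, and $T$ is diagonal with
$$T_i=\frac{\sigma_i^2}{rs}\Big(1-\frac{\sigma_i^2}{4rs}\Big),\qquad i\le p.$$
By compactness, we can choose $\kappa>0$ with $\kappa\ge r(1-2T_i)$ for all $i\le p$ and all $(r,s)\in\Pi$.

Assume (4.9), so that $(r,s)$ is regular and $\nu$ is even. The linear map $\Phi$ splits into one block for each pair of indices and one for the remaining indices. The first $\nu/2$ pairs contain all negative $T_i$. On every other block, Theorem 1 gives convergence to zero.

Consider one of the first $\nu/2$ pairs, labeled $1,2$. With $y=\eta^2$, equation (4.7) becomes
$$\big((1-T_1)y+T_1\big)\big((1-T_2)y+T_2\big)+(\kappa/r)^2y=0.\tag{4.10}$$
This quadratic has positive leading and constant coefficients. At $y=-1$, its value is
$$(1-2T_1)(1-2T_2)-(\kappa/r)^2\le0.$$
Both roots are therefore real and negative, so every $\eta$ is purely imaginary and nonzero. By (4.8), the corresponding eigenvalues have modulus below one.

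The value $\zeta=1$ is excluded because $Z^*=\{0\}$, and $|1-\gamma|<1$. Hence $\Phi$ has spectral radius below one. The identity $\mu^k-\mu^0=\hat KK^{-1}(w^k-w^0)$ transfers linear convergence from $z^k$ to $u^k$. □

**Remark 4.** For fixed $(r,s,\gamma)$, the spectral radius depends continuously on $f$. Convergence therefore persists for the strongly monotone operator $f+\epsilon I$ when $\epsilon>0$ is small.

## 5. Examples

### 5.1. Faster convergence beyond the threshold

Let $\kappa\ge17$ and take
$$\mathcal X=\Re^3,\qquad A=(I_2\ \ 0),\qquad b=0,\qquad f(x)=(\kappa x_2,-\kappa x_1,x_3).$$
Condition (1.3) reads $rs>\frac14$. Let $\varrho(r,s,\gamma)$ be the spectral radius of the PCM iteration matrix.

**Proposition 1.** *We have $\varrho(r,s,\gamma)\ge1-2\kappa^{-2/3}$ whenever $rs>\frac14$ and $\gamma\in(0,2)$. On the other hand, $\varrho(1,s,1)<\frac34$ for some $s<\frac14$.*

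*Proof.* Here $W=\Re^2$, so the iteration matrix is similar to $\Phi$. We have $T_1=T_2=\frac1{rs}(1-\frac1{4rs})$. With $\eta=i\omega$, equation (4.10) becomes
$$T_1-(1-T_1)\omega^2=\pm(\kappa/r)\omega.\tag{5.1}$$
The third coordinate contributes the eigenvalue $1-\gamma/(r+1)$.

If $rs>\frac14$, then $0<T_1\le1$, and (5.1) has a root in $(0,r/\kappa]$. By (4.8),
$$\varrho\ge\max\Big\{1-\frac{r^2}{2\kappa^2},\ 1-\frac2r\Big\}.$$
Use the first term when $r\le\kappa^{2/3}$ and the second otherwise.

Now take $r=\gamma=1$ and choose $s<\frac14$ with $1-2T_1=\kappa$. The roots of (5.1) are $\pm1$ and $\pm(\kappa-1)/(\kappa+1)$. All have modulus at least $8/9$, so $|\zeta|\le9/\sqrt{145}<\frac34$. The remaining eigenvalue is $\frac12$. □

Within (1.3), the asymptotic number of iterations per digit thus grows at least like $\kappa^{2/3}$, even with the best tuning. Outside (1.3), it can be bounded independently of $\kappa$.

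### 5.2. Necessity of the assumptions

*Assumption (A3) cannot be dropped from Theorem 3.* Take $\mathcal X=\Re^2$, $A=(1\ \ 0)$, $b=0$ and $f(x)=(3x_2,-3x_1)$. The solutions form the line $x_1=0$, $\lambda=3x_2$.

For $r=\gamma=1$ and $s=\frac18$, we have $\nu=1$ and $T=\operatorname{diag}(-8,0)$. Equation (4.7) reads $\eta^2(9\eta^2+1)=0$. The three eigenvalues of $\Phi$ are thus $1$ and $(1\pm i/3)^{-1}$, and PCM is globally convergent.

*Assumption (A2) cannot be dropped from Theorem 2 or Theorem 3.* Let $\theta$ be the indicator of $\Re^2_+$, let $b=0$ and $r=s=\gamma=1$, and take
$$A=\begin{pmatrix}1&1\\3/2&-3/2\end{pmatrix},\qquad T=A^TKA=\frac1{32}\begin{pmatrix}7&25\\25&7\end{pmatrix}.$$
The only feasible point is $0$. Since $AA^T=\operatorname{diag}(2,9/2)$, we have $\nu=1$. With $y^k=A^Tw^k$, the iteration gives, componentwise,
$$y^{k+1}=y^k-T\xi^k,\qquad0\le\xi^{k+1}=\big((I-T)\xi^k+y^{k+1}\big)_+\le(\xi^k+y^{k+1})_+.$$
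If $\sum_k\|\xi^k\|$ were infinite, both coordinates of $y^k$ would tend to $-\infty$. This would force $\xi^k=0$ for all large $k$, a contradiction. Hence the sum is finite, so $w^k$ converges and $x^{k+1}=C\xi^k\to0$. By Lemma 3(iii), PCM is globally convergent.

## 6. Conclusions

For solvable problems satisfying Slater's condition and having bounded primal solution sets, the region of global convergence of PCM lies between
$$\{(r,s)\mid4rs>\sigma_1^2\}\qquad\text{and}\qquad\Big\{(r,s)\ \Big|\ \prod_i(4rs-\sigma_i^2)>0\Big\}.$$
Every convex program has exactly the smaller region, even without the boundedness assumption. For $\mathcal X=\Re^n$, a suitable linear monotone operator attains the larger region on any given compact set of parameters.

We proved failure from almost every starting point only for regular parameters with $\nu=1$ and a unique solution. Whether this extends to odd $\nu\ge3$, or to convex programs with $\nu\ge2$, remains open.
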